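# The Price of Compliance-Robust Fairness in Human-AI Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A human who follows algorithmic advice selectively can end up less fair than she was without it. The known safeguard only permits recommendations that narrow the gap between two groups, and it can forfeit every gain in accuracy. We show that this sacrifice is avoidable when advice responds to past decisions, and we determine the cost that remains. We require that, on every sample path and at every date, advice has worsened the cumulative fairness record by at most $B$ decisions. Accuracy over $T$ cases is compared with that of an oracle who knows the human's current compliance pattern. For equality of opportunity between two groups and an unfair human, exact robustness ($B=0$) costs only $O(T^{-1/2})$ per decision. Our main theorem covers every convex criterion built from a fixed number of linear statistics, under arbitrary adaptive compliance. For $B\le\sqrt T$, the cost is $\tilde O(T/B^3)$, and this rate is optimal already for three statistics. A slack of order $T^{1/3}$ is therefore necessary and, up to logarithms, sufficient. If compliance is stable over time and observed afterward, polylogarithmic slack suffices. In each case, knowing the compliance pattern would not improve the worst-case rate beyond logarithmic factors.

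## 1. Introduction

In courts, hospitals, and banks, an algorithm usually recommends and a person decides. The fairness of the outcome then depends on when that person chooses to listen. Studies of bail in Kentucky and sentencing in Virginia find that judges responded to the same risk assessment differently for Black and White defendants (Albright 2019, Stevenson and Doleac 2024). A designer cannot know such patterns before deployment, and cannot count on them staying fixed afterward.

Ge, Bastani, and Bastani (2023) call a recommendation policy *compliance-robustly fair* if no compliance pattern makes the joint decisions less fair than the human's own. For equality of opportunity between two groups, they characterize these policies. The algorithm may only raise scores in the disadvantaged group, may only lower them in the advantaged group, and must not overshoot. Errors in the other directions go uncorrected, and a perfectly fair human cannot be helped at all. This leaves open the central design question: how much accuracy must be given up because compliance is unknown?

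We answer this question for advice that can react to the decisions already made. We keep a *ledger* of the total effect of advice on $m$ fairness statistics. The ledger must stay within $B$ decisions of the acceptable region at all times, whatever the human does. The guarantee thus concerns the accumulated record rather than each round's policy in isolation, which is what lets us escape the characterization above. Our benchmark is an oracle that is told, in every round, how the human currently complies. It picks the most accurate advice that does not reduce fairness in expectation.

We obtain three results. First, in the two-group setting of Ge et al. with an unfair human, exact robustness is asymptotically free (Theorem 1). Advice that ignores feedback can lose a constant per decision in the same setting (Proposition 1).

Second, our main result gives the optimal trade-off for general criteria and arbitrary compliance (Theorem 2). For fixed $m\ge3$, coming within $\varepsilon$ of the oracle takes a slack of
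$$B=\tilde\Theta\big((T/\varepsilon)^{1/3}\big)$$
in the worst case, for $\varepsilon$ ranging from a small constant down to about $T^{-1/2}$. The upper bound covers demographic parity, equalized odds, and overlapping groups. The algorithm never estimates compliance. For fixed $\varepsilon$, its slack is far below $\sqrt T$, the size of the sampling fluctuations in the human's own record.

Third, if compliance is unknown but stable, and is observed after each decision, a polylogarithmic slack suffices (Theorem 3). In that feedback model, the polynomial slack is therefore caused entirely by changes in behavior.

### 1.1. Related Literature

The closest work is Ge et al. (2023), whose model of compliance we adopt. Morgan and Pass (2019) and Gillis et al. (2021) show that fairness properties of an algorithm need not survive its use by a human. Grand-Clément and Pauphilet (2022) and Zhou (2023) optimize recommendations under a model of adherence, the latter with fairness constraints. Fairness shields also enforce fairness along a run (Cano et al. 2025, 2026), but a shield can overrule the decision-maker. Our algorithm can only advise.

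Mathematically, ours is an online allocation problem with long-term constraints. Steering a cumulative vector with prices goes back to Blackwell (1956) and underlies the drift-plus-penalty method (Neely 2010). Lemma 1 and Theorem 1 adapt that method. General-purpose guarantees have constraint violation of order $\sqrt T$, up to logarithms. Examples are Agrawal and Devanur (2015) for stochastic inputs and Yu et al. (2026) for stochastic constraints without strict feasibility. Smaller buffers are known under a feasibility margin or network structure (Neely 2010, Kanoria and Qian 2019). No margin is available to us, since the human determines which changes are feasible.

With adversarial inputs, the best policy that is feasible only in hindsight cannot be matched (Mannor et al. 2009), and recent work competes with a fraction of the optimum (Chiefari et al. 2026). Our oracle instead must be feasible in conditional expectation each round, and it may change arbitrarily between rounds. To our knowledge, the $T^{1/3}$ threshold is new in this literature as well.

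We also draw on online vector balancing. Our main lower bound adapts the orthogonal adversary of Spencer (1977). Potentials tailored to the arrival distribution appear in Bansal et al. (2021). Theorem 3 combines the re-solving idea of Kesselheim et al. (2014) with the linear feedback of Alweiss et al. (2021). Dwivedi et al. (2019) and Smirnov and Vershynin (2026) reduce discrepancy by discarding a few steps, the latter with dimension-free bounds for symmetric walks. Our steps are not symmetric, and the policy that balances them is unknown.

## 2. Problem Formulation

**Human-AI decision-making.** Cases $z_1,\dots,z_T$ arrive in order, with $T\ge2$. A case contains everything the algorithm sees, such as a type $x$ and a protected attribute $a$. Unaided, the human makes the favorable decision with probability $\pi_H(z)$. As in Ge et al., $\pi_H$ is known. It may also be a provisional decision that is recorded as part of $z$.

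In round $t$, the algorithm recommends $\pi_H(z_t)+\delta_t$. We call
$$\delta_t\in\Delta(z_t):=[-\pi_H(z_t),\,1-\pi_H(z_t)]$$
the *nudge*, and say that the algorithm is *silent* if $\delta_t=0$. The human picks a compliance level $c_t\in[0,1]$, and the joint decision is $\pi_H(z_t)+c_t\delta_t$. The algorithm observes this number. Let $\mathcal F_t$ denote the history through round $t$.

**Assumption 1.** Each $z_t$ is drawn from a fixed distribution $P$, independently of $\mathcal F_{t-1}$.

We assume nothing about $c_t$. It may depend on the history, the case, the nudge, and private randomness.

**Fairness.** Each case has a known weight vector $v(z)\in[-1,1]^m$ with $\|v(z)\|\le\rho$. Here $\|\cdot\|$ is the Euclidean norm and $1\le\rho\le\sqrt m$. The fairness statistics of a policy $\pi$ are $\mu(\pi)=\mathbb E[\pi(z)v(z)]$. A compact convex set $K\ni0$ lists the acceptable changes in these statistics. For a convex measure of unfairness $\varphi$, we take
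$$K=\{k\in[-1,1]^m:\ \varphi(\mu(\pi_H)+k)\le\varphi(\mu(\pi_H))\}.$$
Several criteria can be imposed at once by intersecting such sets. Write $v_t=v(z_t)$. The effect of advice in round $t$ and the ledger are
$$u_t=c_t\delta_tv_t,\qquad S_t=u_1+\dots+u_t .$$

**Definition 1.** An advice rule is *$B$-robust* if $\operatorname{dist}_\infty(S_t,tK)\le B$ for every $t\le T$, every sequence of cases and compliance levels, and every outcome of the rule's randomization.

For example, consider equality of opportunity (Hardt et al. 2016) with groups $a\in\{0,1\}$ and a binary outcome $y$. Let $p(z)=\Pr(y=1\mid z)$ and $\kappa=\min_a\Pr(a,y=1)$. Suppose that the human's true positive rate is higher in group 1 by $\alpha_H\ge0$. Then we take
$$v(z)=\frac{\kappa(2a-1)p(z)}{\Pr(a,y=1)},\qquad K=[-2\kappa\alpha_H,\,0].\tag{1}$$
Let $\bar\pi_t$ be the expected joint policy, averaged over the first $t$ rounds. Since $\mathbb E[S_t]/t=\mu(\bar\pi_t)-\mu(\pi_H)$, a $B$-robust rule keeps the absolute gap of $\bar\pi_t$ at most $\alpha_H+B/(\kappa t)$. Equalized odds adds a second coordinate, built from $1-p(z)$. Demographic parity drops the outcome weights. Further groups, which may overlap, add further coordinates.

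**Performance.** Advice changes the loss in round $t$ by $\ell_t=c_tf(z_t,\delta_t)$.

**Assumption 2.** The known function $f(z,\cdot)$ is convex and 1-Lipschitz on $\Delta(z)$, and $f(z,0)=0$.

Misclassification loss corresponds to $f(z,\delta)=(1-2p(z))\delta$. If compliance is all-or-nothing, any convex Lipschitz loss has this form after scaling.

The *compliance-aware oracle* attains
$$L_t^*=\inf_{\delta(\cdot)}\Big\{\mathbb E[c_tf(z_t,\delta(z_t))\mid\mathcal F_{t-1}]\ :\ \mathbb E[c_t\delta(z_t)v_t\mid\mathcal F_{t-1}]\in K\Big\}.$$
The infimum is over all measurable nudge policies, with the conditional law of $(z_t,c_t)$ held fixed. Silence is feasible, so $-1\le L_t^*\le0$.

**Definition 2.** The *regret* of a rule against a human is $\operatorname{Reg}=\frac1T\,\mathbb E\sum_{t=1}^T(\ell_t-L_t^*)$.

Our rules are given $\pi_H$, $v$, $f$, $K$, and $T$. They need no further knowledge of $P$ or of the human. Throughout, $C$ denotes an absolute constant.

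## 3. Static Advice vs. Adaptive Advice

We first show that feedback is indispensable. Call a rule *static* if its nudges do not depend on the human's responses. It may still depend on time, past cases, and random coins.

**Proposition 1.** There is an instance of (1), with two types, $\alpha_H=1/10$, and misclassification loss, in which every static $B$-robust rule has
$$\operatorname{Reg}\ge\frac1{16}-\frac{2B}{3T}$$
against a fully compliant human.

The instance is given in Appendix A.1. There, a single policy is both perfectly fair and maximally accurate, yet the policies allowed by Ge et al. gain no accuracy. The useful correction widens the gap. A second correction would offset it, but a static rule cannot check that the second one was accepted.

An adaptive rule can check, and can put a price on the statistics accordingly. We say that a rule *responds to the price* $\lambda_t\in\mathbb R^m$ if
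$$\delta_t\in\operatorname*{arg\,min}_{\delta\in\Delta(z_t)}\ f(z_t,\delta)+\delta\langle\lambda_t,v_t\rangle .$$
Compliance multiplies both terms by the same nonnegative number. Hence the same nudge is optimal at every compliance level. Let $\sigma(\lambda)=\max_{k\in K}\langle\lambda,k\rangle\ge0$, and define the *surplus*
$$A_t=\sigma(\lambda_t)-\ell_t-\langle\lambda_t,u_t\rangle .$$

**Lemma 1.** If the rule responds to an $\mathcal F_{t-1}$-measurable price, then $A_t\ge0$ and $\mathbb E[A_t\mid\mathcal F_{t-1}]\ge-L_t^*$.

*Proof.* Since $c_t\ge0$, every nudge policy $\delta(\cdot)$ satisfies
$$\ell_t+\langle\lambda_t,u_t\rangle\le c_tf(z_t,\delta(z_t))+\langle\lambda_t,c_t\delta(z_t)v_t\rangle .$$
Taking $\delta\equiv0$ gives the first claim. If $\delta(\cdot)$ is feasible for the oracle, the last term has conditional mean at most $\sigma(\lambda_t)$. Taking the infimum over such policies gives the second claim. $\square$

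With one statistic, a price that is piecewise linear in the ledger is enough.

**Theorem 1.** Let $m=1$ and $K=[-\beta,0]$ with $0<\beta\le1$. Suppose that $|f(z,\delta)|\le G|\delta v(z)|$ for some $G>0$. Then there is a $0$-robust rule that, against every human, has
$$\operatorname{Reg}\le\frac{5/\beta+3G}{\sqrt T}.$$

The proof is in Appendix A.1. Consider the model of Ge et al., with finitely many types and positive probabilities, and any human with $\alpha_H>0$. The hypotheses then hold with $\beta=2\kappa\alpha_H$ and $G=1/\min_z|v(z)|$.

The rate cannot be improved. Take $\pi_H=0$, $f(z,\delta)=-\delta$, full compliance, and $v_t$ uniform on $\{-1,1\}$. The requirement $S_T\le0$ forces $\sum_t(1-\delta_t)\ge(\sum_tv_t)_+$, and the right side has mean of order $\sqrt T$.

## 4. Characterization of the Price of Robustness

For general criteria, some slack is unavoidable. If $K=\{0\}$, for instance, a $0$-robust rule can never issue a nudge that affects a statistic. Our main theorem determines what a given slack buys.

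**Theorem 2.**

**(a)** For every problem and every $1\le B\le\sqrt T$, Algorithm 1 is $B$-robust. Against every human, it has
$$\operatorname{Reg}\le C\,m\rho^2\,\frac{T\ln^3T}{B^3}.$$

**(b)** For every $1\le B\le\sqrt T/6$, there are a problem with $m=3$ and a human against whom every $B$-robust rule has
$$\operatorname{Reg}\ge\frac1{28}\min\Big\{1,\frac{T}{36B^3}\Big\}.$$
This holds even for rules that know $P$ and the human's strategy.

Appendix A.2 contains the proof. To state the algorithm, let $\psi_r$ be the Huber function. It satisfies $\psi_r(0)=0$, and $\psi_r'(x)$ is $x$ clipped to $[-r,r]$.

> **Algorithm 1: Pricing the Ledger.** Set
> $$J=\lceil\log_2T\rceil+1,\quad q=\frac B{5J},\quad s=\frac{2\rho^2T}{q^2},\quad N=\frac qs,\quad n=\lceil40mq\ln(2T)\rceil .$$
> If $q<1$ or $n\ge T$, stay silent throughout. Otherwise, proceed as follows until round $T$.
>
> 1. Stay silent for $n$ rounds and record $v_1,\dots,v_n$.
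> 2. For $W=1,2,4,\dots,2^{J-1}$, run one epoch. Set $R=q^2/W$, $X_0=0$, and
> $$F(\lambda)=\frac R2\|\lambda\|^2+\frac Nn\sum_{j=1}^n\psi_{2s}(\langle\lambda,v_j\rangle),$$
> $$\Phi_i(X)=\max_{\lambda\in\mathbb R^m}\big\{\langle\lambda,X\rangle-i\sigma(\lambda)-F(\lambda)\big\}.$$
> In the $i$th round of the epoch, respond to the price that attains $\Phi_i(X_{i-1})$. Add the realized effect $u_t$ to $X_{i-1}$ to obtain $X_i$. The epoch is complete once $\Phi_i(X_i)\ge W$.
> 3. After the last epoch, stay silent.

Each price is found by one strongly concave maximization in $m$ variables.

The key ingredient is the second term of $F$. Call a case *marginal* if $|\langle\lambda,v\rangle|\le s$, and *clear* otherwise. Marginal cases move the ledger almost perpendicularly to the price, so the price does little to restrain them. The Huber term gives $F$ curvature in exactly their directions. The human can select among the cases that arrive, but she cannot create new ones. A trace inequality therefore bounds the cost of marginal cases by $m/N$ per round, for all prices and all compliance patterns. This curvature uses about $Ns$ of the slack.

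A fully accepted unit nudge on a clear case earns a surplus of order $s$, while the total surplus is of order $T$. So there are only about $T/s$ such nudges, and their fluctuations use about $\sqrt{T/s}$ of the slack. Balancing $Ns$ against $\sqrt{T/s}$ produces the exponent $1/3$. Part (b) shows that a human can force both costs.

**Extensions.** Several variations follow directly.

- *Binary advice.* Suppose that $\pi_H(z)\in\{0,1\}$ and $f$ is linear. The response to a price can then be taken to recommend 0 or 1, and $c_t$ indicates whether the human switches when contradicted. Theorems 1 and 2 use only $u_t$, so they never need to learn what she would have done under other advice.
- *Other goals.* Adding $\delta\langle w,v(z)\rangle$ to $f$ and rescaling rewards the narrowing of gaps. Misclassification rates within groups are linear statistics, so they can be protected through $K$.
- *Misspecified loss.* If the true loss function is uniformly within $\gamma$ of $f$, robustness is unaffected and regret rises by at most $2\gamma$.
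- *Private information.* Suppose that $y_t$ is observed after each round. Drop $p(z)$ from (1) and replace $c_t$ by $c_ty_t$ in the ledger. The robustness guarantee then applies to realized true positives, whatever the human knows about $y_t$.

## 5. Performance under Stable Compliance

The human in Theorem 2(b) keeps changing her behavior. Call a human *stable* if the pairs $(z_t,c_t)$ are i.i.d. and independent of the rule's coins. This includes every fixed compliance function of the case, whether deterministic, random, or partial. In this section, we assume that $c_t$ is revealed after every round, including silent rounds.

**Theorem 3.**

**(a)** For every problem and every $1\le B\le T$, Algorithm 2 is $B$-robust against all humans. Against every stable human, it has
$$\operatorname{Reg}\le C\,\frac{\rho\ln(mT)\ln T}{B}.$$

**(b)** Let $m$ be a power of two, $B\ge1$, and $T\ge4B^2$. There is a problem with $\rho=\sqrt m$ in which every $B$-robust rule has $\operatorname{Reg}\ge\rho/(8(B+\rho))$ against a fully compliant human.

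The proof is in Appendix A.3. The bound does not involve the number of types or the complexity of the compliance function. If each person affects at most $k$ statistics, we may take $\rho=\sqrt k$, and the total number of statistics enters only logarithmically.

For $\mathcal I\subseteq\{1,\dots,t\}$, define $\operatorname{Plan}_t(\mathcal I)$ as the minimum-norm solution of
$$\min_{\delta_i\in\Delta(z_i)}\ \sum_{i\in\mathcal I}f(z_i,\delta_i)\quad\text{subject to}\quad\operatorname{dist}_\infty\Big(\sum_{i\in\mathcal I}\delta_iv_i,\ tK\Big)\le b,$$
where $b$ is set below. The solution set is nonempty, compact, and convex. Hence the plan is unique and treats the cases symmetrically.

> **Algorithm 2: Planning and Damping.** Set
> $$\Lambda=\ln(2(m+1)T^2),\quad b=\frac B{2+\ln T},\quad q=\frac b2,\quad\epsilon=\frac{40\rho\Lambda}q,\quad\eta=\frac\epsilon{\rho q}.$$
> If $\epsilon>1/2$, stay silent throughout. Otherwise, set $Q_0=0$ and do the following in round $t$.
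>
> 1. Check that $\|Q_{t-1}\|_\infty\le q$ and $|\langle v_t,Q_{t-1}\rangle|\le\rho q$. If the check fails, stay silent from now on.
> 2. Form $\mathcal I_t$ by including each $i<t$ independently with probability $c_i$. Let $\hat\delta_t$ be the nudge for case $t$ in $\operatorname{Plan}_t(\mathcal I_t\cup\{t\})$.
> 3. Issue $\delta_t=\hat\delta_t\big(1-\epsilon-\eta\hat\delta_t\langle v_t,Q_{t-1}\rangle\big)$ and observe $c_t$.
> 4. Form $\mathcal I_t^+$ by adding $t$ to $\mathcal I_t$ with probability $c_t$. With $(\delta_i^+)=\operatorname{Plan}_t(\mathcal I_t^+)$, set
> $$\bar u_t=\frac1t\sum_{i\in\mathcal I_t^+}\delta_i^+v_i,\qquad Q_t=Q_{t-1}+u_t-(1-\epsilon)\bar u_t .$$

The planner assumes that the human will comply with the current case. This is harmless, because the nudge matters only to the extent that she does. By symmetry, the deviations from the plan then have conditional mean zero when time is read *backward*. The damping in Step 3 is linear, so its effect can be read backward too. This is what keeps $Q_t$ logarithmically small.

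## 6. Conclusion

Protecting fairness against selective compliance does not require giving up the corrections that make advice useful. A rule that tracks which corrections were accepted can approach the accuracy of an oracle that knows the compliance pattern. It needs no slack for one gap and an unfair human. In general it needs a slack of order $T^{1/3}$, up to logarithms, and only polylogarithmic slack if compliance is stable and observed.

These results have limits. The guarantee is cumulative, so identical cases may receive different advice on different dates. The accuracy bounds take the loss function and the compliance process as given. They do not cover learning a human's private information or building her trust. The lower bound in Theorem 2 uses real-valued weights, so particular criteria may be easier, and we have not determined the optimal dependence on $m$ there. It is also open whether Theorem 3 holds when compliance is seen only in rounds where the human is contradicted.

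## Appendix A. Theoretical Results

Since $K$ is convex and contains 0, we have $iK+jK=(i+j)K$ and $iK\subseteq jK$ for $0\le i\le j$. In particular, a silent round never increases $\operatorname{dist}_\infty(S_t,tK)$. A silent round also has $\ell_t-L_t^*\le1$.

### A.1. Proof of Results in Section 3

**Proof of Proposition 1.** Let $(x,a)$ be uniform on $\{1,2\}\times\{0,1\}$. Let $p=3/4$ for type 1 and $p=1/2$ for type 2. Set
$$\pi_H(1,0)=1,\qquad\pi_H(1,1)=\tfrac12,\qquad\pi_H(2,0)=0,\qquad\pi_H(2,1)=1 .$$
The true positive rates are $3/5$ in group 0 and $7/10$ in group 1. Thus $\kappa=5/16$, $v=(2a-1)p$, and $K=[-1/16,0]$.

Under full compliance, consider nudging $(1,1)$ by $1/2$ and $(2,1)$ by $-1$. This changes the statistic by $-1/32\in K$ and the loss by $-1/16$. Hence $L_t^*\le-1/16$.

Let $U$ be the sum of the positive nudges that a static rule gives to cases $(1,1)$. A human who complies with exactly those nudges produces $S_T=3U/4$, so $U\le4B/3$. The rule issues the same nudges under full compliance. No other nudge lowers the loss, so $\sum_t\ell_t\ge-U/2\ge-2B/3$. $\square$

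**Proof of Theorem 1.** Let $D=\sqrt T+1$, $R=\sqrt T/G$, and $t_0=\lceil2D/\beta\rceil$. Note that $t_0\le5\sqrt T/\beta$. The rule is silent through round $t_0$, so we may assume that $t_0<T$. For $t\ge t_0$, define the growing intervals $I_t=-D+(t-t_0)K$. In round $t>t_0$, respond to the price
$$\lambda_t=\big(S_{t-1}-\operatorname{proj}_{I_t}(S_{t-1})\big)/R .$$

*Robustness.* We show by induction that $\operatorname{dist}(S_t,I_t)\le D$. This holds at $t_0$. Let $d=\operatorname{dist}(S_{t-1},I_t)$, which is at most $D$ by induction.

If $d\le\sqrt T$, the claim follows from $|u_t|\le1$. Otherwise $|\lambda_t|>G$. Optimality of the nudge gives
$$\lambda_t\delta_tv_t\le-f(z_t,\delta_t)\le G|\delta_tv_t|,$$
which forces $\lambda_tu_t\le0$. So the ledger moves toward $I_t$ by at most $1<d$, and the distance does not grow.

It follows that $-2D-\beta(t-t_0)\le S_t\le0$. Since $\beta t_0\ge2D$, we get $S_t\in tK$.

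*Regret.* Define
$$\Phi_t(S)=\frac{\operatorname{dist}(S,I_t)^2}{2R}=\max_\lambda\Big\{\lambda(S+D)-(t-t_0)\sigma(\lambda)-\frac R2\lambda^2\Big\}.$$
At $S=S_{t-1}$ the maximizer is $\lambda_t$. The first expression gives $\Phi_t(S_t)\le\Phi_t(S_{t-1})+\lambda_tu_t+1/(2R)$. The second gives $\Phi_t(S_{t-1})\le\Phi_{t-1}(S_{t-1})-\sigma(\lambda_t)$. Together,
$$\ell_t+\Phi_t(S_t)-\Phi_{t-1}(S_{t-1})\le-A_t+\frac1{2R}.$$
We sum over $t>t_0$ and apply Lemma 1. Since $\Phi_T\ge0$ and $\Phi_{t_0}(0)=D^2/(2R)$,
$$T\operatorname{Reg}\le t_0+\frac{D^2+T}{2R}\le\Big(\frac5\beta+3G\Big)\sqrt T.\qquad\square$$

### A.2. Proof of Results in Section 4

We use the parameters of Algorithm 1, and assume for the next two lemmas that $q\ge1$ and $n<T$. Since $q\le\sqrt T$, we have $s\ge2$. Also $T\le2^{J-1}<2T$, so in every epoch
$$\gamma:=\frac{\rho^2}{Rs}=\frac W{2T}\le1.\tag{2}$$
Define the second moment of the marginal cases,
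$$\Sigma_\lambda=\mathbb E_P\big[\mathbf 1\{|\langle\lambda,v\rangle|\le s\}\,vv^\top\big].$$
Let $\hat\Sigma_\lambda$ be the same average over $v_1,\dots,v_n$, and put $M_\lambda=RI+N\hat\Sigma_\lambda$.

**Lemma 2.** There is an event $\mathcal E\in\mathcal F_n$ of probability at least $1-1/T$ on which $N\Sigma_\lambda\preceq2M_\lambda$ for every $\lambda$ and every epoch.

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). Consider a class of sets with growth function $\mathbb S$, and let $P_n$ be the empirical measure of $n$ independent samples. With probability at least $1-\zeta$, every set $E$ in the class satisfies
$$P(E)-P_n(E)\le2\sqrt{P(E)\,h},\qquad h=\frac{\ln\mathbb S(2n)+\ln(4/\zeta)}n .$$
By the AM-GM inequality, this implies $P(E)\le2P_n(E)+4h$.

Apply this with $\zeta=1/T$ to the sets
$$\{v:\ |\langle\lambda,v\rangle|\le s,\ \langle\theta,v\rangle^2>r\},\qquad\lambda\in\mathbb R^m,\ \|\theta\|=1,\ r\ge0.$$
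Each is a fixed Boolean combination of four halfspaces. Halfspaces have VC dimension $m+1$, so Sauer's lemma gives $\mathbb S(2n)\le(2n+1)^{4(m+1)}\le(2T)^{8m}$. Hence $4h\le40m\ln(2T)/n\le1/q$.

Integrating over $r\in[0,\rho^2]$ yields $\Sigma_\lambda\preceq2\hat\Sigma_\lambda+(\rho^2/q)I$. Finally, $N\rho^2/q=\rho^2/s\le R$ by (2). $\square$

**Lemma 3.** If round $t$ is the $i$th round of an epoch, then
$$\ell_t+\Phi_i(X_i)-\Phi_{i-1}(X_{i-1})\le-A_t+e_t,\qquad\text{where } e_t=\tfrac12u_t^\top M_{\lambda_t}^{-1}u_t .$$

*Proof.* Write $\lambda=\lambda_t$ and $u=u_t$. Let $\Gamma$ be the objective that defines $\Phi_i(X_{i-1})$, so that $\lambda$ maximizes $\Gamma$. The optimality condition is
$$X_{i-1}-\nabla F(\lambda)\in i\,\partial\sigma(\lambda)\subseteq iK.\tag{3}$$
Let $\lambda+d$ attain $\Phi_i(X_i)$. The two objectives are $R$-strongly concave and differ by $\langle\cdot,u\rangle$. Therefore $\|d\|\le\|u\|/R\le\rho/R$. By (2), $|\langle d,v_j\rangle|\le s$ for every $j\le n$.

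Consequently, if $|\langle\lambda,v_j\rangle|\le s$, both $\langle\lambda,v_j\rangle$ and $\langle\lambda+d,v_j\rangle$ lie in the range where $\psi_{2s}$ is quadratic. Using convexity for the other indices, we get
$$F(\lambda+d)\ge F(\lambda)+\langle\nabla F(\lambda),d\rangle+\tfrac12d^\top M_\lambda d .$$
Combined with (3), this gives $\Gamma(\lambda+d)\le\Gamma(\lambda)-\frac12d^\top M_\lambda d$. Hence
$$\begin{aligned}\Phi_i(X_i)&=\Gamma(\lambda+d)+\langle\lambda+d,u\rangle\\&\le\Gamma(\lambda)+\langle\lambda,u\rangle+\langle d,u\rangle-\tfrac12d^\top M_\lambda d\\&\le\Gamma(\lambda)+\langle\lambda,u\rangle+e_t .\end{aligned}$$
The claim follows because $\Gamma(\lambda)\le\Phi_{i-1}(X_{i-1})-\sigma(\lambda)$. $\square$

**Proof of Theorem 2(a).** Since $\ln(2T)\le J$ and $1\le B\le\sqrt T$,
$$\frac{n+3}T\le\frac{8mB+4}T\le\frac{12mT}{B^3}.\tag{4}$$
If $n\ge T$, then (4) shows that the asserted bound is at least 1 for a suitable $C$. The same is true if $q<1$, since then $B<5J$. Silence suffices in both cases, so assume that $q\ge1$ and $n<T$.

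*Step 1: Robustness.* Consider the $i$th round of an epoch, with price $\lambda$ and objective $\Gamma$ as above. We have $\Gamma(0)=0$, and the epoch is not yet complete. Strong concavity and $\sigma\ge0$ give
$$\frac R2\|\lambda\|^2\le\Phi_i(X_{i-1})\le\Phi_{i-1}(X_{i-1})<W .$$
Thus $\|R\lambda\|\le\sqrt{2RW}=\sqrt2\,q$. The Huber term contributes at most $2Ns=2q$ to $\|\nabla F(\lambda)\|_\infty$. By (3) and $\|u_t\|_\infty\le1\le q$,
$$\operatorname{dist}_\infty(X_i,iK)\le\sqrt2\,q+2q+q\le5q .$$
Adding over at most $J$ epochs gives $\operatorname{dist}_\infty(S_t,tK)\le5qJ=B$. This argument holds for every sequence of cases and compliance levels.

*Step 2: Marginal cases.* Work on the event $\mathcal E$, and let $t$ be a round of an epoch. Since $|c_t\delta_t|\le1$, we have $e_t\le\frac12v_t^\top M_{\lambda_t}^{-1}v_t$ regardless of compliance. Assumption 1 and Lemma 2 give
$$\mathbb E\big[e_t\mathbf 1\{|\langle\lambda_t,v_t\rangle|\le s\}\mid\mathcal F_{t-1}\big]\le\tfrac12\operatorname{tr}\big(M_{\lambda_t}^{-1}\Sigma_{\lambda_t}\big)\le\frac mN .$$

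*Step 3: Clear cases.* Suppose that $|\langle\lambda_t,v_t\rangle|>s\ge2$. Optimality of the nudge gives $\delta_t\langle\lambda_t,v_t\rangle\le-f(z_t,\delta_t)\le|\delta_t|$. This forces $\delta_t\langle\lambda_t,v_t\rangle\le-s|\delta_t|$. Therefore
$$A_t\ge c_t|\delta_t|(s-1)\ge c_t|\delta_t|\,s/2 .$$
Since $M_{\lambda_t}\succeq RI$, it follows that
$$e_t\le\frac{\rho^2}{2R}\,c_t|\delta_t|\le\gamma A_t .$$

*Step 4: One round.* Combine Steps 2 and 3 with Lemmas 1 and 3. Using $A_t\ge0$, $\gamma\le1$, and $L_t^*\ge-1$, we obtain on $\mathcal E$
$$\begin{aligned}\mathbb E[\ell_t+\Phi_i(X_i)-\Phi_{i-1}(X_{i-1})\mid\mathcal F_{t-1}]&\le-(1-\gamma)\,\mathbb E[A_t\mid\mathcal F_{t-1}]+\frac mN\\&\le L_t^*+\gamma+\frac mN .\end{aligned}\tag{5}$$

*Step 5: Summation.* The epoch containing round $t$ is determined by $\mathcal F_{t-1}$, so we may sum (5). Within each epoch the potential telescopes from $\Phi_0(0)=0$. Its final value is nonnegative, and is at least $W$ if the epoch was completed. On $\mathcal E$ we get
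$$\mathbb E\Big[\sum_{t>n}(\ell_t-L_t^*)\,\Big|\,\mathcal F_n\Big]\le\frac{mT}N+\mathbb E[Z\mid\mathcal F_n],$$
where
$$Z=\sum_{\text{rounds in epochs}}\gamma\ +\ \#\{\text{rounds after the last epoch}\}\ -\sum_{\text{completed epochs}}W .$$
We claim that $Z\le1/2$ always. Let $W^*$ be the threshold of the latest epoch that was started. By (2), the first sum is at most $W^*/2$. Either $W^*=1$, or this amount is canceled by the preceding completed epoch, whose threshold is $W^*/2$. The second term is nonzero only if the final epoch was completed. It is then canceled by that epoch's threshold $2^{J-1}\ge T$. This proves the claim.

The first $n$ rounds contribute at most $n$ to the total regret. The complement of $\mathcal E$ contributes at most $2T\cdot(1/T)=2$. Thus
$$\operatorname{Reg}\le\frac{n+3}T+\frac mN=\frac{n+3}T+\frac{250\,m\rho^2J^3T}{B^3},$$
and (4) completes the proof. $\square$

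**Proof of Theorem 2(b).** Let $\nu=\max\{1/B,\,36B^2/T\}\le1$. Take $K=\{0\}$ and $\pi_H=0$, so that nudges lie in $[0,1]$. There are two equally likely kinds of cases.

- A *valuable* case has $v=(\nu,0,0)$ and $f(z,\delta)=-\delta$.
- An *offsetting* case has $v=(-1,w)$ and $f=0$, where $w$ is uniform on the unit circle.

Let $Y_t\in\mathbb R^2$ consist of the last two coordinates of $S_t$. The human complies fully with every valuable case. She complies with an offsetting case exactly when $w$ is within angle $\pi\nu/2$ of the line perpendicular to $Y_{t-1}$. If $Y_{t-1}=0$, she uses a fixed line.

Let $\chi_t$ indicate an offsetting case with which she complies. Then
$$\mathbb E[\chi_t\mid\mathcal F_{t-1}]=\nu/2,\qquad\mathbb E[\chi_tw_t\mid\mathcal F_{t-1}]=0 .$$
So the policy $\delta\equiv1$ is feasible for the oracle, and $L_t^*=-1/2$.

Fix a $B$-robust rule. The expected sum of its nudges on valuable cases is $T/2-T\operatorname{Reg}$. The first coordinate of $S_T$ is at most $B$, so
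$$D:=\mathbb E\sum_t\chi_t(1-\delta_t)\le\nu T\operatorname{Reg}+B.\tag{6}$$
Robustness also gives $\|Y_t\|\le\sqrt2B$ for all $t$. When $\chi_t=1$, the quantity $\zeta_t=\langle Y_{t-1},w_t\rangle$ therefore satisfies $|\zeta_t|\le\sqrt2B\pi\nu/2\le5B\nu/2$. Using $\delta^2\ge1-2(1-\delta)$ and $B\nu\ge1$, we get
$$\|Y_t\|^2-\|Y_{t-1}\|^2=\chi_t(2\delta_t\zeta_t+\delta_t^2)\ge\chi_t\big(2\zeta_t+1-7B\nu(1-\delta_t)\big).$$
Summing and taking expectations gives $2B^2\ge\nu T/2-7B\nu D$. By (6), $\nu\le1$, and $\nu T\ge36B^2$,
$$7B\nu^2T\operatorname{Reg}\ge\frac{\nu T}2-9B^2\ge\frac{\nu T}4 .$$
Hence $\operatorname{Reg}\ge1/(28B\nu)$, which is the stated bound. $\square$

### A.3. Proof of Results in Section 5

We now use the parameters of Algorithm 2. When $\epsilon\le1/2$, we have $q\ge2$ and $\eta\rho^2=\epsilon^2/(40\Lambda)\le1$.

**Lemma 4.** Suppose that $\epsilon\le1/2$. Let $(g_t,\xi_t)$ be a finite sequence of pairs of random vectors, and let $\mathcal G_t$ be generated by the pairs with index *greater* than $t$. Suppose that $\|g_t\|\le\rho$, $\|\xi_t\|\le2\rho$, and
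$$\mathbb E[\xi_t\mid\mathcal G_t]=0,\qquad\mathbb E[\xi_t\xi_t^\top\mid\mathcal G_t]\preceq4\,\mathbb E[g_tg_t^\top\mid\mathcal G_t].$$
Define $Q_0=0$ and
$$Q_t=(I-\eta g_tg_t^\top)Q_{t-1}+\xi_t.\tag{7}$$
Then $\Pr(|\langle\theta,Q_r\rangle|>q)\le2e^{-\Lambda}$ for every index $r$ and every fixed unit vector $\theta$.

*Proof.* Fix $w$ with $\|w\|\le1/(10\rho)$. Define vectors backward by $w_r=w$ and $w_{t-1}=(I-\eta g_tg_t^\top)w_t$. Then $w_t$ is $\mathcal G_t$-measurable. Put $V_t=\langle w_t,\xi_t\rangle$ and $U_t=\langle w_t,g_t\rangle^2$.

Unrolling (7) gives $\langle w,Q_r\rangle=\sum_{t\le r}V_t$. Moreover,
$$\|w_{t-1}\|^2=\|w_t\|^2-\eta(2-\eta\|g_t\|^2)U_t\le\|w_t\|^2-\eta U_t .$$
Hence $\|w_t\|\le\|w\|$ and $\sum_{t\le r}U_t\le\|w\|^2/\eta$ on every sample path.

It follows that $|V_t|\le1/5$ and $U_t\le1/100$. In particular, $(V_t-10U_t)^2\le2V_t^2+2U_t$. Since $e^x\le1+x+x^2$ for $x\le1$,
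$$\mathbb E[e^{V_t-10U_t}\mid\mathcal G_t]\le1+(-10+8+2)\,\mathbb E[U_t\mid\mathcal G_t]=1 .$$
The factors with index greater than $t$ are $\mathcal G_t$-measurable. Conditioning successively on $\mathcal G_1,\mathcal G_2,\dots$ therefore gives $\mathbb E\prod_{t\le r}e^{V_t-10U_t}\le1$. Thus
$$\mathbb E\,e^{\langle w,Q_r\rangle}\le e^{10\|w\|^2/\eta}.$$
Take $w=\pm\epsilon\theta/(20\rho)$. Then $10\|w\|^2/\eta=\Lambda$ and $\|w\|q=2\Lambda$, so Markov's inequality proves the lemma. $\square$

**Proof of Theorem 3(a).** We show that $\operatorname{Reg}\le4\epsilon+2/T$, which implies the stated bound because $B\le T$. If $\epsilon>1/2$, silence achieves this. So assume that $\epsilon\le1/2$.

*Step 1: Robustness.* Suppose that the checks pass through round $t$. Then $\delta_t$ equals $\hat\delta_t$ times a factor in $[1-2\epsilon,1]$, so it is a valid nudge. Also $\|Q_t\|_\infty\le q+2\le b$. The planning constraint gives $\operatorname{dist}_\infty((1-\epsilon)\bar u_i,K)\le b/i$. Since $S_t=Q_t+(1-\epsilon)\sum_{i\le t}\bar u_i$,
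$$\operatorname{dist}_\infty(S_t,tK)\le b+b(1+\ln T)=B .$$
After a failed check the rule is silent, so the bound persists.

*Step 2: Symmetry.* Now let the human be stable. Take independent uniform variables $\omega_{t,i}$ for $i\le t\le T$, and put $i$ in $\mathcal I_t^+$ when $\omega_{t,i}<c_i$. The plans do not depend on earlier nudges. We may therefore define, in every round and regardless of the checks,
$$g_t=\sqrt{c_t}\,\hat\delta_tv_t,\qquad\xi_t=(1-\epsilon)(c_t\hat\delta_tv_t-\bar u_t).$$
The sequence (7) then agrees with the algorithm's $Q_t$ until the first failed check.

We claim that, for every bounded measurable $\phi$,
$$\mathbb E[c_t\phi(z_t,\hat\delta_t)\mid\mathcal G_t]=\mathbb E\Big[\frac1t\sum_{i\in\mathcal I_t^+}\phi(z_i,\delta_i^+)\,\Big|\,\mathcal G_t\Big].\tag{8}$$
Let $Z_i=\phi(z_i,\delta_i^+)$ for $i\in\mathcal I_t^+$, and $Z_i=0$ otherwise. The variable $\omega_{t,t}$ is independent of $(z_t,c_t,\hat\delta_t,\mathcal G_t)$, and $\delta_t^+=\hat\delta_t$ whenever $t\in\mathcal I_t^+$. So the left side of (8) equals $\mathbb E[Z_t\mid\mathcal G_t]$.

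The tuples $(z_i,c_i,\omega_{t,i},\dots,\omega_{T,i})$, for $i\le t$, are i.i.d. and independent of the variables attached to later cases. Permuting them permutes $Z_1,\dots,Z_t$. It leaves every $(g_r,\xi_r)$ with $r>t$ unchanged, because plans are symmetric. Hence $\mathbb E[Z_i\mid\mathcal G_t]$ is the same for all $i\le t$, which proves (8).

*Step 3: The checks rarely fail.* Taking $\phi=\delta v(z)$ in (8) gives $\mathbb E[\xi_t\mid\mathcal G_t]=0$. For any $w$, the Cauchy-Schwarz inequality and $c_t^2\le c_t$ give
$$\langle w,\xi_t\rangle^2\le2\langle w,g_t\rangle^2+\frac2t\sum_{i\in\mathcal I_t^+}\langle w,\delta_i^+v_i\rangle^2 .$$
By (8) with $\phi=\langle w,\delta v(z)\rangle^2$, the right side has conditional mean $4\,\mathbb E[\langle w,g_t\rangle^2\mid\mathcal G_t]$. The norm bounds are immediate, so Lemma 4 applies.

We apply it to the $m$ coordinate directions and to the direction of $v_t$, which is independent of $Q_{t-1}$. The probability that any check fails is at most $2T(m+1)e^{-\Lambda}=1/T$.

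Let $\operatorname{val}_t$ be the optimal value in $\operatorname{Plan}_t(\mathcal I_t^+)$. If no check has failed, then $|\delta_t-\hat\delta_t|\le2\epsilon$. In any case $|\delta_t-\hat\delta_t|\le1$. Assumption 2 and (8) with $\phi=f$ give
$$\mathbb E\ell_t\le\frac{\mathbb E\operatorname{val}_t}t+2\epsilon+\frac1T.\tag{9}$$

*Step 4: The plans are nearly optimal.* For a stable human, the oracle's problem is the same in every round. Fix a feasible policy $\delta^*$, with mean effect $k^*\in K$ and mean loss change $L$. Fix $t$. For $i\le t$, let $\chi_i=\mathbf 1\{i\in\mathcal I_t^+\}$ and
$$\tilde g_i=\chi_i\delta^*(z_i)v_i,\qquad\tilde\xi_i=(1-\epsilon)(\tilde g_i-k^*).$$
These pairs are i.i.d. with $\mathbb E\tilde g_i=k^*$, so they satisfy the hypotheses of Lemma 4. Let $\tilde Q_i$ be the resulting sequence (7). As in Step 3, with probability at least $1-1/T$, we have $\|\tilde Q_{i-1}\|_\infty\le q$ and $|\langle v_i,\tilde Q_{i-1}\rangle|\le\rho q$ for all $i\le t$.

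On this event, define
$$\tilde\delta_i=\delta^*(z_i)\big(1-\epsilon-\eta\langle\tilde g_i,\tilde Q_{i-1}\rangle\big).$$
Each $\tilde\delta_i$ is a valid nudge within $2\epsilon$ of $\delta^*(z_i)$. Summing (7) shows that
$$\sum_{i\in\mathcal I_t^+}\tilde\delta_iv_i=\tilde Q_t+(1-\epsilon)tk^*,\qquad\|\tilde Q_t\|_\infty\le q+2\le b .$$
So $(\tilde\delta_i)$ is feasible for the planning problem. Off this event, the zero plan is feasible. Therefore
$$\frac{\mathbb E\operatorname{val}_t}t\le L+2\epsilon+\frac1T .$$
Combining this with (9) and taking the infimum over $\delta^*$ gives $\mathbb E\ell_t\le L_t^*+4\epsilon+2/T$ in every round. $\square$

**Proof of Theorem 3(b).** Let $h_1,\dots,h_m\in\{-1,1\}^m$ be the orthogonal rows of a Hadamard matrix. Draw $v=\tau h_j$, with $j$ uniform and $\tau$ an independent uniform sign. Take $K=\{0\}$, $\pi_H=0$, $f(z,\delta)=-\delta$, and $c_t=1$. Then $L_t^*=-1$, so $T\operatorname{Reg}=\mathbb E\sum_t(1-\delta_t)$.

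Write $S_t=\sum_j\theta_{t,j}h_j$. Robustness gives $m\sum_j\theta_{t,j}^2=\|S_t\|^2\le mB^2$. Put $r=2B/\rho+1$. At every time, at least $3m/4$ of the coefficients satisfy $|\theta_{t,j}|\le r-1$. Also, the potential $\Psi_t=\sum_j\psi_r(\theta_{t,j})$ is at most $B^2/2$.

If $v_t=\tau h_j$, then only $\theta:=\theta_{t-1,j}$ changes, and it becomes $\theta+\tau\delta_t$. Since $\psi_r$ is convex, is quadratic on $[-r,r]$, and has $|\psi_r'|\le r$,
$$\begin{aligned}\Psi_t-\Psi_{t-1}&\ge\tau\delta_t\psi_r'(\theta)+\tfrac12\delta_t^2\,\mathbf 1\{|\theta|\le r-1\}\\&\ge\tau\psi_r'(\theta)+\tfrac12\mathbf 1\{|\theta|\le r-1\}-(r+1)(1-\delta_t).\end{aligned}$$
In the last line, the first term has mean zero and the second has mean at least $3/8$. Summing over $t$ gives
$$\frac{B^2}2\ge\frac{3T}8-(r+1)\,T\operatorname{Reg}.$$
Since $T\ge4B^2$, we conclude that $\operatorname{Reg}\ge\dfrac1{4(r+1)}=\dfrac{\rho}{8(B+\rho)}$. $\square$
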